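# A Short Convergence Proof for the N-block PCPM Algorithm, with a Correction to Its Asynchronous Version

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the block-separable convex program

$$
\begin{aligned}
\underset{x_1,\dots,x_N}{\text{minimize}}\quad & f(x)=\sum_{i=1}^N f_i(x_i)\\
\text{subject to}\quad & x_i\in\mathcal X_i,\quad i=1,\dots,N,\\
& Ax=\sum_{i=1}^N A_ix_i=b,\\
& g_j(x)=\sum_{i=1}^N g_{ji}(x_i)\le 0,\quad j=1,\dots,M.
\end{aligned}\tag{1}
$$

The sets $\mathcal X_i\subset\mathbb R^{n_i}$ are closed and convex, the functions $f_i,g_{ji}:\mathbb R^{n_i}\to\mathbb R$ are continuous and convex, $A_i\in\mathbb R^{m\times n_i}$, and $b\in\mathbb R^m$. No differentiability is assumed.

Chen and Liu [5] solve (1) by an $N$-block version of the predictor corrector proximal multiplier method (PCPM) of Chen and Teboulle [4]. Their main theorem for (1) is global convergence [5, Theorem 2.4], which they complement with a linear rate [5, Theorem 2.5]. For linear equality constraints, PCPM can be analyzed as a proximal point method [1] or as a linearized augmented Lagrangian method [9]. These reductions do not cover nonlinear inequalities. The closest work that does is by Zhao and Zhu [13], whose method contains the same iteration and who trace it to Cohen and Zhu [6].

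We prove both theorems at full strength. Global convergence needs only a two-case inequality for the positive part of a real number, one use of strong convexity, and the classical Fejér argument. The linear rate comes from inserting one more test point into the same estimate.

The main result of the asynchronous part of [5] is an $O(1/k)$ rate [5, Theorem 3.2]. That statement cannot be proved at full strength, because it is false. We give a problem on which every step size it permits leads to divergence under some admissible schedule. We then prove its conclusion under a corrected condition.

Section 2 treats the synchronous algorithm, Section 3 treats the asynchronous scheme, and Section 4 discusses what remains open. Proofs not given in place appear in the appendices.

## 2 Simplifying the Analysis of the N-block PCPM Algorithm

### 2.1 N-block PCPM Algorithm

We collect the constraints in one map and the multipliers in one vector $y=(\lambda,\mu)$:

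$$
\mathcal X=\prod_{i=1}^N\mathcal X_i,\qquad \mathcal Y=\mathbb R^m\times\mathbb R^M_+,\qquad G(x)=\big(Ax-b,\ g_1(x),\dots,g_M(x)\big).
$$

The Lagrangian is $\mathcal L(x,y)=f(x)+\langle y,G(x)\rangle$. Vector norms are Euclidean and matrix norms are spectral. The projection $\Pi$ onto $\mathcal Y$ keeps the first $m$ coordinates and replaces each of the others by its positive part.

From an arbitrary starting point $(x^0,y^0)$, Algorithm 1 of [5] repeats the steps

$$
\begin{aligned}
&\textbf{(predictor)} && p^k=\Pi\big(y^k+\rho G(x^k)\big),\\
&\textbf{(primal step)} && x^{k+1}=\underset{u\in\mathcal X}{\arg\min}\ \mathcal L(u,p^k)+\frac1{2\rho}\|u-x^k\|^2,\\
&\textbf{(corrector)} && y^{k+1}=\Pi\big(y^k+\rho G(x^{k+1})\big).
\end{aligned}\tag{2}
$$

The primal step splits into $N$ independent subproblems. We write

$$
z^k=(x^k,y^k),\qquad \delta_k=\|(x^{k+1},p^k)-z^k\|.
$$

Whatever the starting point, $z^k\in\mathcal X\times\mathcal Y$ for $k\ge1$.

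### 2.2 Convergence Analysis

We use two assumptions from [5]. Slater's condition, which is also imposed there, is not needed.

**Assumption 2.1 (Lipschitz Continuity).** Each $g_{ji}$ is $L_{ji}$-Lipschitz on $\mathcal X_i$.

**Assumption 2.2 (Existence of a Saddle Point).** Some $z^*=(x^*,y^*)\in\mathcal X\times\mathcal Y$ satisfies $\mathcal L(x^*,w)\le\mathcal L(u,y^*)$ for all $(u,w)\in\mathcal X\times\mathcal Y$.

With $A_{\max}=\max_i\|A_i\|$ and $L_{\max}=\max_{j,i}L_{ji}$, the step size rule of [5] is

$$
\rho>0,\qquad \rho\,\max\{A_{\max}+ML_{\max},\ NA_{\max},\ NL_{\max}\}\le1-\epsilon,\qquad 0<\epsilon<1.\tag{3}
$$

The following inequality handles the predictor and the corrector together.

**Lemma 2.1 (Four-Point Inequality).** For all $c,d\in\mathbb R^{m+M}$ and $w\in\mathcal Y$,

$$
\|\Pi d-w\|^2+\|d-\Pi c\|^2\le\|d-w\|^2+\|d-c\|^2 .
$$

*Proof.* It suffices to check one coordinate. If $\Pi d=d$, the claim is $|d-\Pi c|\le|d-c|$, which holds because either $\Pi c=c$ or $c<0=\Pi c\le d$. Otherwise $d<0=\Pi d\le w$, so the right side is at least $w^2+d^2+(d-c)^2$. This is at least the left side, because $\Pi c$ equals $0$ or $c$. ∎

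Adding the inequality for the primal step gives the only estimate we need.

**Proposition 2.2 (One-Step Estimate).** Under Assumption 2.1 and (3), for every $k\ge1$ and every $\zeta=(u,w)\in\mathcal X\times\mathcal Y$,

$$
\|z^{k+1}-\zeta\|^2+\epsilon\,\delta_k^2+2\rho\big[\mathcal L(x^{k+1},w)-\mathcal L(u,p^k)\big]\le\|z^k-\zeta\|^2.\tag{4}
$$

*Proof.* See Appendix A.1.

**Theorem 2.3 (Global Convergence; [5, Theorem 2.4]).** Under Assumptions 2.1 and 2.2 and the rule (3), the sequence $(z^k)$ converges to a saddle point of $\mathcal L$ from every starting point.

*Proof.* See Appendix A.2.

For the rate, [5] adds the following hypothesis.

**Assumption 2.3 (Lipschitz Inverse Mapping).** The saddle point $z^*$ is unique, and there are $a\ge0$ and $\eta>0$ with the following property. If $e=(e_x,e_y)$ has $\|e\|\le\eta$ and $\hat z$ is a saddle point of $\mathcal L(u,w)-\langle e_x,u\rangle+\langle e_y,w\rangle$ on $\mathcal X\times\mathcal Y$, then $\|\hat z-z^*\|\le a\|e\|$.

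**Theorem 2.4 (Linear Convergence Rate; [5, Theorem 2.5]).** Under Assumptions 2.1–2.3 and the rule (3), for all sufficiently large $k$,

$$
\|z^{k+1}-z^*\|^2\le\theta^2\|z^k-z^*\|^2,\qquad \theta^2=1-\frac{\epsilon}{4(1+a/\rho)^2}\in(0,1).
$$

*Proof.* See Appendix A.3.

**Relation to earlier proofs.** Estimate (4) itself is known: it follows from [13, Lemma 1]. Lemma 2.1 is a form, for the set $\mathcal Y$, of the usual extragradient inequality (compare [10, Lemma 3.1]). The simplification lies in how they are derived and used.

- Chen and Liu recast both dual steps as proximal problems and apply the proximal inequality five times. They then bound $N(M+1)$ cross terms by Young's inequality.
- Zhao and Zhu work with the variational characterization of projections. From it and Young's inequality they derive an auxiliary inequality for two projections [13, Proposition 1].

Here the sign check in Lemma 2.1 replaces all of this work on the dual steps. No optimality condition is written for either dual step, and no cross term has to be bounded. Theorem 2.4 is obtained by comparing one iteration with an exact step of Rockafellar's proximal method of multipliers [11], an idea taken from Solodov and Svaiter [12]. This removes the gradient and normal cone computations of [5].

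## 3 Correcting the Analysis of the Asynchronous Scheme

### 3.1 Asynchronous N-block PCPM Algorithm

In this section $M=0$, so $y=\lambda$. A main processor maintains the multiplier, and worker $i$ maintains block $i$. Worker $i$ reports at iterations $0=t_0<t_1<\cdots$, which depend on $i$. The *delay is bounded by* $\tau$ if $t_j-t_{j-1}\le\tau$ for every worker and every $j\ge1$.

Starting from $x^0\in\mathcal X$ and $\lambda^0\in\mathbb R^m$, the main processor computes

$$
r^k=Ax^k-b,\qquad \lambda^k=\lambda^{k-1}+\rho r^k\ \ (k\ge1),\qquad \gamma^k=\lambda^k+\rho r^k.\tag{5}
$$

A worker uses the predictor that it received at its previous report:

$$
x_i^{t_j}=\underset{u\in\mathcal X_i}{\arg\min}\ f_i(u)+\langle\gamma^{t_{j-1}},A_iu\rangle+\frac1{2\alpha}\|u-x_i^{t_{j-1}}\|^2.\tag{6}
$$

Between reports its block is unchanged, so $x_i^k=x_i^{t_j}$ for $t_j\le k<t_{j+1}$. Algorithms 2 and 3 of [5], in the form analyzed in [5, Section B.1], are the case $\alpha=\rho$. We allow any $\alpha>0$.

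### 3.2 Convergence Analysis

**Assumption 3.1 (Strong Convexity).** For some $\sigma>0$, each $f_i-\frac\sigma2\|\cdot\|^2$ is convex on $\mathcal X_i$.

Let $\bar x^k=\frac1k\sum_{l=1}^kx^l$. Theorem 3.2 of [5] asserts that there are finite constants $C_1,C_2$ with

$$
|f(\bar x^k)-f(x^*)|\le\frac{\|\lambda^*\|C_1+C_2}{k},\qquad\|A\bar x^k-b\|\le\frac{C_1}{k}\qquad(k\ge1).\tag{7}
$$

Its hypotheses are Slater's condition, Assumptions 2.2 and 3.1, $\alpha=\rho$, and

$$
\rho\le\frac{\sigma}{25N(\tau-1)^2A_{\max}^2}.\tag{8}
$$

The statement in [5] has $A_{\max}$ where its proof has $A_{\max}^2$. The example below has $A_{\max}=1$ and refutes both versions.

**Proposition 3.1 (Divergence under Bounded Delay).** Consider

$$
\underset{x_1,x_2\in\mathbb R}{\text{minimize}}\quad\frac\sigma2(x_1^2+x_2^2)\qquad\text{subject to}\quad 1\cdot x_1+0\cdot x_2=0.
$$

There is $\eta_0>0$ such that the following holds whenever $\sigma,\rho\in(0,\eta_0)$ and $\alpha=\rho$. For some starting point and some periodic schedule, the sequence $\|A\bar x^k-b\|$ is unbounded. The schedule has delay bounded by $2$ and a report at every iteration.

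*Proof.* See Appendix B.1.

This problem satisfies all the assumptions above. If $\sigma<\eta_0$ and $\tau\ge2$, every $\rho$ permitted by (8) is smaller than $\eta_0$, so (7) fails. The faulty step in [5, Section B.1] is the claim "(b) + (c) $\ge0$", which applies the triangle inequality to squared norms.

The mechanism is parametric resonance. A worker that changes its reporting rate in phase with the primal-dual oscillation amplifies it, and decreasing $\rho$ only rescales time. Nonconvergence of a different asynchronous primal-dual method was shown in [8].

The rate does hold when the dual step is small relative to the primal step as well.

**Theorem 3.2 (Corrected Sub-linear Convergence Rate).** Let Assumptions 2.2 and 3.1 hold, let the delay be bounded by $\tau\ge1$, and suppose that

$$
\kappa:=\frac{N\tau\rho A_{\max}^2}{\sigma}\Big(2+\frac3{\alpha\sigma}\Big)<1.\tag{9}
$$

Then the iterates (5)–(6) satisfy (7).

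*Proof.* See Appendix B.2.

For $\tau\ge2$, condition (8) gives $N\tau\rho A_{\max}^2/\sigma\le2/25$. Hence (7) holds for the whole range (8) in either of two cases:

1. The algorithm is unchanged ($\alpha=\rho$) and $\sigma^2\ge4N\tau A_{\max}^2$. Then $\kappa\le\frac4{25}+\frac34<1$. The extra inequality can always be arranged by scaling $A$ and $b$ down before running the algorithm.
2. The data are unrestricted and the workers use $\alpha\ge1/\sigma$. Then $\kappa\le\frac25$.

## 4 Conclusion and Future Works

Global and linear convergence of the $N$-block PCPM algorithm both follow from (4), which is the sum of two elementary inequalities. The asynchronous rate claimed in [5] fails as stated and holds under (9).

We have not optimized the constants in (9). For $\alpha=\rho$, it would be useful to know the exact threshold on $\sigma/A_{\max}$ below which delays can cause divergence for small $\rho$. Our asynchronous analysis also does not cover nonlinear coupling constraints.

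## A Proofs in Section 2.2

### A.1 Proof of Proposition 2.2

Write $x,y,p,x^+,y^+$ for $x^k,y^k,p^k,x^{k+1},y^{k+1}$. Apply Lemma 2.1 with $c=y+\rho G(x)$ and $d=y+\rho G(x^+)$, so that $\Pi c=p$ and $\Pi d=y^+$. Expanding $\|d-w\|^2-\|d-p\|^2$ gives

$$
\|y^+-w\|^2\le\|y-w\|^2-\|p-y\|^2+2\rho\big[\mathcal L(x^+,p)-\mathcal L(x^+,w)\big]+\|d-c\|^2.
$$

Since $p\in\mathcal Y$, the objective of the primal step is $\frac1\rho$-strongly convex. Its value at $u$ therefore exceeds its minimum by at least $\frac1{2\rho}\|u-x^+\|^2$, that is,

$$
\|x^+-u\|^2\le\|x-u\|^2-\|x^+-x\|^2+2\rho\big[\mathcal L(u,p)-\mathcal L(x^+,p)\big].
$$

The sum of these two inequalities gives (4), provided that $\|d-c\|^2\le(1-\epsilon)\|x^+-x\|^2$. By Assumption 2.1 and the Cauchy–Schwarz inequality,

$$
\|d-c\|^2=\rho^2\|G(x^+)-G(x)\|^2\le\rho^2N\big(A_{\max}^2+ML_{\max}^2\big)\|x^+-x\|^2,
$$

and (3) gives $\rho^2N(A_{\max}^2+ML_{\max}^2)\le\rho(A_{\max}+ML_{\max})\le1-\epsilon$. ∎

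### A.2 Proof of Theorem 2.3

When $\zeta$ is a saddle point $z^*$, the bracket in (4) is nonnegative, so

$$
\|z^{k+1}-z^*\|^2+\epsilon\,\delta_k^2\le\|z^k-z^*\|^2\qquad(k\ge1).\tag{10}
$$

Thus $(z^k)$ is bounded and $\delta_k\to0$.

Take a subsequence along which $z^k\to\bar z=(\bar x,\bar y)\in\mathcal X\times\mathcal Y$. Along it, $(x^{k+1},p^k)\to\bar z$. Also $z^{k+1}\to\bar z$, because $y^{k+1}$ and $p^k$ have the same limit $\Pi(\bar y+\rho G(\bar x))$. Passing to the limit in (4) leaves $\mathcal L(\bar x,w)\le\mathcal L(u,\bar y)$ for all $(u,w)\in\mathcal X\times\mathcal Y$, so $\bar z$ is a saddle point.

By (10) with $z^*=\bar z$, the sequence $\|z^k-\bar z\|$ is nonincreasing for $k\ge1$. It has a subsequence tending to $0$, so $z^k\to\bar z$. ∎

### A.3 Proof of Theorem 2.4

We use a standard fact [7, Chapter VI, Proposition 2.2]: on a product of two nonempty closed convex sets in Euclidean spaces, a continuous function that is strongly convex in its first argument and strongly concave in its second has a saddle point.

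Fix $k\ge1$, and let $\hat z=(\hat x,\hat y)$ be a saddle point on $\mathcal X\times\mathcal Y$ of

$$
\mathcal L(u,w)+\frac1{2\rho}\|u-x^k\|^2-\frac1{2\rho}\|w-y^k\|^2.
$$

By first-order optimality, $\hat z$ remains a saddle point when the two quadratic terms are replaced by their linearizations at $\hat z$. The resulting function is, up to a constant, the one in Assumption 2.3 with $e=(z^k-\hat z)/\rho$. Explicitly,

$$
\big\langle z^k-\hat z,\ (u,w)-\hat z\big\rangle\le\rho\big[\mathcal L(u,\hat y)-\mathcal L(\hat x,w)\big]\qquad\text{for all }(u,w)\in\mathcal X\times\mathcal Y.
$$

Take $(u,w)=(x^{k+1},p^k)$. The left side is at least $\|z^k-\hat z\|^2-\delta_k\|z^k-\hat z\|$. By (4) with $\zeta=\hat z$, the right side is at most $\frac12\|z^k-\hat z\|^2$. Hence $\|z^k-\hat z\|\le2\delta_k$.

Since $\delta_k\to0$, we have $\|e\|\le\eta$ for all large $k$, and then

$$
\|z^k-z^*\|\le\|z^k-\hat z\|+a\|e\|\le2(1+a/\rho)\,\delta_k.
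$$

Substituting this lower bound for $\delta_k$ into (10) proves the theorem. ∎

## B Proofs in Section 3.2

### B.1 Proof of Proposition 3.1

Worker 2 starts at $0$, reports at every iteration, and stays at $0$. Suppose that $(x_1,\lambda)=(x,\lambda)$ at one report of worker 1, and that its next report comes $h\in\{1,2\}$ iterations later. By (5) and (6), the state at that report is

$$
x'=\frac{x-\rho(\lambda+\rho x)}{1+\rho\sigma},\qquad\lambda'=\lambda+\rho\big((h-1)x+x'\big).
$$

This is a linear map $T_h$ of $(x,\lambda)$. As $(\rho,\sigma)\to(0,0)$,

$$
T_h=I+\rho\big(B_h+O(\rho+\sigma)\big),\qquad B_h=\begin{pmatrix}0&-1\\h&0\end{pmatrix}.
$$

Put $\ell_h=\lfloor\pi/(2\rho\sqrt h)\rfloor$. Then $\ell_h\log T_h\to\frac{\pi}{2\sqrt h}B_h$. Since $B_h^2=-hI$,

$$
T_h^{\ell_h}\to\exp\Big(\frac{\pi}{2\sqrt h}B_h\Big)=\frac{B_h}{\sqrt h}.
$$

Let worker 1 make $\ell_1$ reports with gap $1$, then $\ell_2$ reports with gap $2$, and repeat. One period acts on the state by

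$$
T_2^{\ell_2}T_1^{\ell_1}\to\frac{B_2B_1}{\sqrt2}=\begin{pmatrix}-1/\sqrt2&0\\0&-\sqrt2\end{pmatrix}.
$$

The limit has distinct real eigenvalues. So there is $\eta_0>0$ such that, for $\rho,\sigma\in(0,\eta_0)$, the period map has a real eigenvalue below $-1$ whose eigenvector has nonzero $\lambda$-coordinate.

Start at this eigenvector. Then $|\lambda^k|$ grows geometrically along multiples of the period. By (5),

$$
A\bar x^k-b=\frac{\lambda^k-\lambda^0}{\rho k},\tag{11}
$$

which is therefore unbounded. ∎

### B.2 Proof of Theorem 3.2

We view the scheme as inexact dual ascent, as in the analysis of delayed gradient methods in [2, Section 7.5] and [3].

Let $F_i$ be $f_i$ plus the indicator function of $\mathcal X_i$. Fix $K\ge\tau$ and put $R=\big(\sum_{k=0}^K\|r^k\|^2\big)^{1/2}$. The letter $C$ denotes finite constants independent of $K$.

**Step 1: the error in the primal minimization.** Fix a worker $i$, and put $v_j=(x_i^{t_{j-1}}-x_i^{t_j})/\alpha$ for $j\ge1$. The optimality condition of (6) is

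$$
v_j-A_i^T\gamma^{t_{j-1}}\in\partial F_i(x_i^{t_j}).
$$

The $\sigma$-strong monotonicity of $\partial F_i$, applied at $x_i^{t_j}$ and $x_i^{t_{j+1}}$, gives

$$
(1+\alpha\sigma)\|v_{j+1}\|\le\|v_j\|+A_{\max}\|\gamma^{t_j}-\gamma^{t_{j-1}}\|.\tag{12}
$$

By (5),

$$
\gamma^{t_j}-\gamma^{t_{j-1}}=\rho\Big(\sum_{t_{j-1}<l\le t_j}r^l+r^{t_j}-r^{t_{j-1}}\Big).
$$

The sums run over disjoint intervals of length at most $\tau$. So the $\ell^2$ norm of these differences, over the $j\ge1$ with $t_j\le K$, is at most $\rho(\sqrt\tau+2)R\le3\sqrt\tau\rho R$. Let $V$ be the $\ell^2$ norm of $(v_j)$ over the same indices. Minkowski's inequality and (12) give

$$
(1+\alpha\sigma)V\le(1+\alpha\sigma)\|v_1\|+V+3\sqrt\tau\rho A_{\max}R,
\qquad\text{hence}\qquad V\le C+\frac{3\sqrt\tau\rho A_{\max}}{\alpha\sigma}R.
$$

For $k\ge\tau$, choose $j\ge1$ with $t_j\le k<t_{j+1}$, and set

$$
s_i^k=v_j+A_i^T(\lambda^k-\gamma^{t_{j-1}})\in\partial F_i(x_i^k)+A_i^T\lambda^k.
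$$

Each $v_j$ occurs for at most $\tau$ values of $k$. Moreover, $\|\lambda^k-\gamma^{t_{j-1}}\|\le\rho\sum_{l=t_{j-1}}^k\|r^l\|$ and $t_{j-1}>k-2\tau$. Therefore

$$
\Big(\sum_{k=\tau}^K\|s_i^k\|^2\Big)^{1/2}\le\sqrt\tau\,V+2\tau\rho A_{\max}R\le C+\tau\rho A_{\max}\Big(2+\frac3{\alpha\sigma}\Big)R.
$$

Let $s^k=(s_1^k,\dots,s_N^k)$. Since $\|A\|\le\sqrt NA_{\max}$,

$$
\frac{\|A\|}{\sigma}\Big(\sum_{k=\tau}^K\|s^k\|^2\Big)^{1/2}\le C+\kappa R.\tag{13}
$$

**Step 2: the errors are square summable.** Let $D(\lambda)=\min_{u\in\mathcal X}\mathcal L(u,\lambda)\le f(x^*)$, and let $\xi^k$ attain $D(\lambda^k)$. The vector $s^k$ is a subgradient at $x^k$ of the $\sigma$-strongly convex function $\mathcal L(\cdot,\lambda^k)$ restricted to $\mathcal X$. Thus

$$
\|x^k-\xi^k\|\le\frac{\|s^k\|}{\sigma},\qquad\mathcal L(x^k,\lambda^k)\le D(\lambda^k)+\frac{\|s^k\|^2}{2\sigma}.\tag{14}
$$

Since $D(\lambda^{k-1})\le\mathcal L(\xi^k,\lambda^{k-1})$,

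$$
\frac{D(\lambda^k)-D(\lambda^{k-1})}{\rho}\ge\langle r^k,A\xi^k-b\rangle\ge\|r^k\|^2-\frac{\|A\|}{\sigma}\|r^k\|\,\|s^k\|.
$$

Sum over $\tau\le k\le K$. The bound $D\le f(x^*)$, the Cauchy–Schwarz inequality and (13) give $R^2\le C+CR+\kappa R^2$. As $\kappa<1$, $R$ is bounded independently of $K$. Step 1 now shows that $\sum_{k\ge\tau}\|s^k\|^2<\infty$.

**Step 3: averaging.** Put $\Delta_k=\mathcal L(x^k,\lambda^*)-f(x^*)\ge0$. For $k\ge\tau$, (14) and (5) give

$$
\Delta_k\le\frac{\|s^k\|^2}{2\sigma}+\langle\lambda^*-\lambda^k,r^k\rangle\le\frac{\|s^k\|^2}{2\sigma}+\frac{\|\lambda^{k-1}-\lambda^*\|^2-\|\lambda^k-\lambda^*\|^2}{2\rho}.
$$

Summing shows that

$$
C_1=\sup_k\frac{\|\lambda^k-\lambda^0\|}{\rho}\qquad\text{and}\qquad C_2=\sum_{k\ge1}\Delta_k
$$

are both finite. Identity (11) gives $\|A\bar x^k-b\|\le C_1/k$. Finally, the saddle point inequality and convexity give

$$
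0\le f(\bar x^k)-f(x^*)+\langle\lambda^*,A\bar x^k-b\rangle\le\frac{C_2}{k},
$$

and the first inequality in (7) follows. ∎
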